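# Conjunctive Competency Regions Are as Hard as DNF for Non-uniform PAC Learners, if NP Is Hard on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competency model of Helmbold, Kwek and Pitt, each expert is reliable on an unknown region, and the regions cover the instance space. They showed that conjunctive regions are at least as hard to learn as decision trees, and noted that the covering requirement blocks the obvious reduction from DNF. We overcome this obstacle.

Assume that some language in NP/poly is mildly hard on average for circuits, as is the case if there are one-way functions secure against circuits. We prove two equivalences for non-uniform learners in the noise-free PAC version of the model. Conjunctions covering the whole boolean cube are efficiently learnable if and only if DNF formulas are. For fixed $k\ge2$, coverings by $k$ halfspaces are efficiently learnable if and only if intersections of $\lfloor k/2\rfloor$ halfspaces are. Membership queries change neither statement. Without the assumption, the reductions still give non-uniform learners that succeed on average over any efficiently samplable choice of target and distribution.

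The main tool is a perfectly sound, reusable, non-interactive proof system with a non-uniform simulator, built from average-case hardness alone.

## 1 Introduction

### 1.1 The Gap Left by the Reduction from Decision Trees

In [HKP97], Helmbold, Kwek and Pitt consider a pool of experts none of which need be good overall. Each is reliable on an unknown *competency region* from a known class, and together the regions cover the instance space. They give efficient algorithms for intervals, disjunctions and decision lists, and they raise the case of linear threshold functions (halfspaces). Their negative result is the following.

**Theorem 1.** [HKP97] *A learner for the competency class of conjunctions over $\{0,1\}^n$ yields a mistake-bound learner for decision trees.* $\square$

Together with recent hardness results for decision trees [Var26], this is evidence against a polynomial-time algorithm. However, decision trees are learnable in quasi-polynomial time [EH89], and Theorem 1 says nothing about a fixed number of experts. The natural upper bounds are much larger. They come from learning unions of regions, where the best published times we know are $2^{\tilde O(n^{1/3})}$ for DNF [KS04] and $2^{\tilde O(\sqrt n)}$ for two halfspaces [APS26].

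The gap comes from the covering requirement. As [HKP97] observe, one can give each term of a DNF formula to an expert who always says 1, but nobody is then responsible for the negative instances. There is also reason to hope that covering helps. If constant experts are always right on conjunctions that cover the cube, then both the target and its complement have short DNF formulas. Such targets are learnable in quasi-polynomial time [EH89], and in polynomial time with membership queries [Bsh95].

To see our approach, let $F=c_1\vee\dots\vee c_t$, and let an instance be a *pair* $(x,x')$ of which exactly one member satisfies $F$. The label is $F(x)$. Take $t$ experts who say 1, with regions $c_i(x)$, and $t$ who say 0, with regions $c_i(x')$. These regions cover all such pairs, and no expert errs in its region. They do not cover the cube, since they miss the pairs of two negative instances.

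We therefore attach to each pair a proof that $F(x)\ne F(x')$. Strings carrying an incorrect proof are easy to cover. The difficulty is to find proofs that do not give away the label and that the reduction can imitate without knowing $F$.

### 1.2 The Model and the Assumption

The experts $E_1,\dots,E_k$ and the target $f$ are arbitrary boolean functions on $\{0,1\}^d$. A *covering* assigns to each $E_i$ a region $c_i$ from a given class. Unless we say otherwise, the union of the regions must be all of $\{0,1\}^d$. The *incompetence* $\eta$ of the pool is the minimum over coverings of
$$\sum_{i=1}^k |\{z\in c_i : E_i(z)\ne f(z)\}|.$$
In each trial the learner sees $z$ and the experts' predictions, predicts $f(z)$, and is told the answer. It *efficiently learns* the competency class if its number of mistakes and its time per trial are polynomial in $d$, $k$ and $\eta$. Conjunctions and halfspaces on the cube have descriptions of polynomial length [Mur71], so no other size parameter is needed.

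Problem 13 of [HKP97] asks about a PAC version and about membership queries. We use the prediction form of PAC learning [HKLW91].

**Predictability.** A *predictor* receives independent labeled examples from an unknown distribution, and then a test instance from the same distribution. It must label the test instance with error probability at most $\epsilon$. For a competency class we take $\eta=0$, and every instance comes with the experts' predictions. A *membership query*, made before the test instance is shown, returns $f$ and all $E_i$ at a chosen point. A class is *predictable* if it has predictors that are randomized circuits of small size in its parameters and $1/\epsilon$.

The word *small* may be read as "polynomial" or as "quasi-polynomial", provided it is read the same way everywhere, including in the assumption below. A function is *negligible* if it is eventually below the reciprocal of every small function.

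An efficient learner with mistake bound $M$ gives a predictor: run it on a uniformly random number of examples below $\lceil M/\epsilon\rceil$, and then on the test instance. So our hardness results also apply to the original model.

A *puzzle* is a circuit $R(u,w)$. The string $u$ is *solvable* if it has a *solution*, that is, a $w$ with $R(u,w)=1$.

**Assumption A.** There are puzzles $R_n$ of polynomial size and $\delta(n)\ge 1/\mathrm{poly}(n)$ such that every family of small circuits, for all large $n$, is wrong about the solvability of at least a $\delta(n)$ fraction of the strings $u$.

If this is true for all large $n$ in an infinite set $\Lambda$, we say that A holds *on* $\Lambda$. One-way functions secure against small circuits imply A (Lemma 15). The converse is not known.

### 1.3 Organization of This Paper

In Section 2, we reduce competency classes to unions. In particular, three experts with halfspace regions are efficiently learnable. Conjunctions that partition the cube are learnable in quasi-polynomial time. In Section 3, we give the converse reduction when only the instances that occur need be covered. These two sections are elementary and need no assumption.

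In Section 4, we construct the proof system from Assumption A. The closest earlier constructions we know also allow an inefficient prover, but use stronger assumptions. Pass and shelat [Ps05] obtain non-interactive zero-knowledge proofs from one-way functions. Ball, Dachman-Soled and Kulkarni [BDK20] obtain reusable witness-indistinguishable proofs from one-way permutations, and we borrow their use of Nisan–Wigderson designs. In related work, Hubáček, Naor and Yogev [HNY17] derive hard total search problems from average-case hardness. Bun and Zhandry [BZ16] use perfectly sound proofs to control malformed instances in a hardness result for learning.

In Section 5, we prove the main result. Under Assumption A, the competency class of conjunctions is predictable if and only if DNF is. Under the same assumption, for fixed $k\ge2$, the competency class of halfspaces with $k$ experts is predictable if and only if intersections of $\lfloor k/2\rfloor$ halfspaces are. Both statements hold with or without membership queries. Thus, under the quasi-polynomial form of A, extending the decision tree algorithm to coverings would give quasi-polynomial-size predictors for DNF.

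In Section 6, we drop the assumption and obtain average-case predictors for samplable targets and distributions. The reductions of Sections 5 and 6 are non-uniform, and they produce predictors rather than on-line learners. Section 7 lists these limitations as open problems.

## 2 Learning Competency Classes from Unions

Fix an optimum covering. Call $z$ *clean* if every expert whose region contains $z$ is right on $z$. At most $\eta$ instances are not clean. On a clean instance,
$$f(z)=\bigvee_{i=1}^k \big(E_i(z)\wedge c_i(z)\big). \tag{1}$$
This identity is used in [HKP97] for disjunctions. For conjunctive regions it is a $k$-term DNF formula in $d+k$ variables.

When $k$ is fixed, half of the regions suffice. The predictions on $z$ split the pool into two camps. Let $A$ be the smaller camp, possibly empty, with ties broken by a fixed rule. For clean $z$,
$$\text{the other camp is wrong on } z \iff z\in\bigcup_{i\in A}c_i. \tag{2}$$
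Indeed, some region contains $z$, and the owner of every such region is right.

Suppose we have a learner for unions with mistake bound $M$. We may assume that it changes its state only after mistakes. We run one copy on (1), or one copy on (2) for each possible $A$. We store all counterexamples in a table, so that no instance causes two mistakes. A copy is restarted whenever it exceeds its mistake or time bound. A run that ends in this way has been updated on an instance that is not clean. So there are at most $\eta$ restarts, and at most $(M+1)(1+\eta)$ or $(M+1)(2^k+\eta)$ mistakes, respectively.

For prediction, (1) applies directly. With (2), we draw $Q$ examples and use those having the same $A$ as the test instance. If the predictor for unions needs $m$ examples, then by symmetry we fall short with probability at most $2^km/(Q+1)$. Finally, halfspaces on the cube are efficiently learnable in the mistake-bound model [MT94]. We have proved:

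**Theorem 2.** *An efficient mistake-bound learner for DNF gives an efficient learner for the competency class of conjunctions. For fixed $k$, an efficient mistake-bound learner for unions of $\lfloor k/2\rfloor$ halfspaces gives an efficient learner for the competency class of halfspaces with $k$ experts. Both implications also hold for predictability. In particular, the competency class of halfspaces with at most three experts is efficiently learnable.* $\square$

The arguments of [EH89, Blu92] do better when the regions are disjoint.

**Proposition 3.** *If the coverings are restricted to partitions of the cube into conjunctions, then $d^{O(\log^2k)}\mathrm{poly}(\eta)$ mistakes and time per trial suffice, for $k\ge2$.*

**Proof:** Suppose $k'\ge2$ regions are nonempty. The largest has at most $\log_2k$ literals, and each of the others contains the negation of one of them. Hence setting some literal to true multiplies $k'-1$ by at most $1-1/\log_2k$. Branch on this literal and recurse on both sides. The result is a decision tree that selects an expert, and each path takes $O(\log^2k)$ true branches.

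List the leaves with true branches first, and guard each leaf by the conjunction of the literals on its true branches. This is an equivalent decision list over $d^{O(\log^2k)}$ possible guards. The decision list algorithm of [HKP97, Theorem 11] is polynomial in the number of guards, $k$ and $\eta$. $\square$

## 3 Learning Unions by Comparing Two Instances

From here on, a *union* is a function $F=c_1\vee\dots\vee c_t$ on $\{0,1\}^n$. Either the $c_i$ are conjunctions and $t=n$, or they are halfspaces and $t$ is fixed. We aim for error $1/n$. Other sizes and accuracies follow by adding dummy variables.

Fix $F$ and a distribution under which both labels occur. Let $x^+$ and $x^-$ be independent instances conditioned to be positive and negative. The *pair distribution* gives $(x^+,x^-)$ with label 1 or $(x^-,x^+)$ with label 0, each with probability $1/2$.

A *comparator* is a randomized procedure that takes $m$ labeled pairs and one more pair, and always outputs a bit. It has *error* $\gamma$ if, whenever all $m+1$ pairs are drawn independently from a pair distribution, it outputs the last label with probability at least $1-\gamma$. The next lemma is a form of the familiar connection between ranking and classification.

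**Lemma 4.** *A small comparator with error $\gamma=1/(18n^2)$ gives a small predictor for unions with error $1/n$.*

**Proof:** Let $r=3n$ and draw $Q=3n(2m+r)$ examples. If fewer than $m$ are positive, predict 0. If fewer than $m+r$ are negative, predict 1. By symmetry among the $Q+1$ instances, these two rules cause an error with probability at most $(2m+r)/(Q+1)\le 1/(3n)$.

Otherwise, form $m$ randomly ordered pairs from the first $m$ positive and the first $m$ negative examples. Let $y_1,\dots,y_r$ be the next $r$ negative examples. Say that $a$ *beats* $b$ if the comparator, given these $m$ pairs and fresh coins for each call, outputs 1 on $(a,b)$ and 0 on $(b,a)$. Predict 1 exactly when the test instance $x$ beats every $y_j$.

If $x$ is positive, it fails to beat a given $y_j$ with probability at most $2\gamma$. So we err with probability at most $2r\gamma=1/(3n)$.

If $x$ is negative, then $x,y_1,\dots,y_r$ are independent and identically distributed. Imagine calling the comparator on all ordered pairs of them. At most one beats all the others, so we err with probability at most $1/(r+1)$. $\square$

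A predictor for the $2t$ constant experts of Section 1.1 is a comparator. This gives the following.

**Theorem 5.** *Suppose that coverings need only contain the support of the distribution. If the competency class of conjunctions is then predictable, so is DNF. If the competency class of halfspaces with $2t$ experts is then predictable, so are unions of $t$ halfspaces.* $\square$

## 4 Certifying a Pair Without Revealing Its Label

Our proofs must meet two requirements besides secrecy. No false statement may have a proof, since every string has to be covered. Also, the verifier's size must not grow with the number of proofs, since the learner's sample size depends on it. In our favor, a predictor must handle all distributions, so honest proofs need not be efficiently samplable.

Throughout this section A holds on $\Lambda$, and $n\in\Lambda$ is large. We write $X\approx X'$ if small circuits distinguish the two distributions with only negligible advantage, uniformly over any further parameters. This relation survives mixing and chains of a small number of steps. It also survives processing by a small circuit that uses side information independent of the sample. The side information may be hard to sample, because its best value can be wired into the circuit.

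A distribution $U$ *dominates* $\theta X$ if $U\ge\theta X$ pointwise. In that case $U$ is a mixture in which $X$ has weight $\theta$.

### 4.1 Rows

We use the hard-core lemma.

**Lemma 6.** [Imp95] *There is a constant $c>0$ with the following property. Suppose every circuit of size at most $S$ disagrees with a boolean function $\varphi$ on at least a $\delta$ fraction of the inputs. Then for every $\beta\in(0,1)$ there is a distribution $H$, with $\delta H$ dominated by the uniform distribution, on which no circuit of size $c\beta^2\delta^2S$ agrees with $\varphi$ with probability above $1/2+\beta$.* $\square$

A puzzle has *overlap* $\theta$ if there are distributions $Y\approx N$, on solvable and unsolvable strings respectively, such that the uniform distribution dominates $\theta Y+\theta N$. It then has every smaller overlap too. We increase the overlap by recursive majority, following O'Donnell [OD04].

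**Lemma 7.** *There is a puzzle of polynomial size, with exactly half of its strings solvable, that has overlap $1/20$.*

**Proof:** Assumption A lets us apply Lemma 6 to solvability with an $S$ that exceeds every small function. Take $\beta=S^{-1/4}$. Under $H$, solvability has probability within $\beta$ of $1/2$, and the two conditional distributions are indistinguishable. So the puzzle has overlap $\delta/4$.

Prefix one bit to each string. If the bit is 0, keep the puzzle as it is. If it is 1, declare $u$ solvable when, as an integer, it is less than the number of unsolvable strings of the original puzzle. Now exactly half of the strings are solvable, and the overlap is $\delta/8$.

For such a balanced puzzle with overlap $\theta\le1/20$, write the uniform distribution as
$$\theta Y+\theta N+(\tfrac12-\theta)Y'+(\tfrac12-\theta)N', \tag{3}$$
with $Y'$ on solvable and $N'$ on unsolvable strings. Call a triple of strings solvable if at least two of them are. This puzzle is again balanced. Let its two distributions be independent samples of $Y,Y',N'$ in random order, and of $N,Y',N'$ in random order. Expanding the third power of (3) shows that each has weight
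$$6\theta(\tfrac12-\theta)^2\ge1.2\,\theta.$$
After $O(\log(1/\delta))$ rounds the overlap is $1/20$, and the size is still polynomial. The final distributions place one sample of the original $Y$ or $N$ in the same independent context, so they are indistinguishable. $\square$

A *row* is a string that serves as input to two puzzles, numbered 0 and 1. An *opening to $b$* is a solution of puzzle $b$. A row is *double* if it can be opened to both bits, a *$b$-row* if it can be opened only to $b$, and *blank* if it cannot be opened.

**Lemma 8.** *For every polynomial $\Gamma\ge1$ there are row puzzles of polynomial size, a number $\kappa\ge1/\mathrm{poly}(n)$, and distributions $H_0\approx H_1$ with $H_b$ supported on $b$-rows, such that*

- a) *the uniform distribution on rows dominates $\kappa H_0+\kappa H_1$;*
- b) *a uniform row is blank with probability at most $\kappa/\Gamma$.*

**Proof:** Let $T=10h$. A row has two halves, numbered 0 and 1, each consisting of $T$ strings for the puzzle of Lemma 7. An opening to $b$ is a solution of any string in half $b$. So a uniform row is blank with probability $4^{-T}$.

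Use (3) with $\theta=1/20$. To sample $H_b$, select $h$ positions at random in each half. Among the selected positions in half $b$, choose a uniformly random nonempty subset and fill it from $Y$. Fill all other selected positions from $N$, and the unselected positions from $N'$. The result is a $b$-row. Replacing the samples of $Y$ by samples of $N$ turns $H_0$ and $H_1$ into the same distribution, so $H_0\approx H_1$.

There are $\binom Th^2(2^h-1)$ choices of positions. Each is a different term in the $2T$-th power of (3), of weight $(1/20)^{2h}(9/20)^{2T-2h}$. Hence a) holds with
$$\kappa=4^{-T}(2^h-1)\left[\binom Th\Big(\frac1{10}\Big)^h\Big(\frac9{10}\Big)^{T-h}\right]^2\ \ge\ 4^{-T}\,\frac{2^h-1}{(T+1)^2},$$
because $h$ is the mode of the binomial distribution in brackets. Some $h=O(\log n)$ makes the last fraction at least $\Gamma$. This gives b), and also $\kappa\ge4^{-T}\ge1/\mathrm{poly}(n)$. $\square$

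### 4.2 Blocks

We now use rows to carry the *hidden bits* of Feige, Lapidot and Shamir. Their construction is unconditional. After the usual repetition and a union bound over statements, it gives the following.

**Lemma 9.** [FLS99], see also [Gol01, Section 4.10]. *Fix a relation between statements and witnesses that is checked by a circuit of size $\mathrm{poly}(n)$. There is an $\ell=\mathrm{poly}(n)$ and an efficient randomized prover that maps a statement, a witness and $r\in\{0,1\}^\ell$ to a set $I\subseteq\{1,\dots,\ell\}$ and a message $e$. There is an efficient deterministic verifier that reads the statement and $(I,r_I,e)$. They satisfy:*

- a) *the prover's output is always accepted;*
- b) *all but a $2^{-n}$ fraction of the strings $r$ are* sound, *meaning that no $(I,r_I,e)$ is accepted for any false statement;*
- c) *for uniform $r$, two witnesses for the same statement give distributions of $(I,r_I,e)$ at statistical distance at most $2^{-n}$.* $\square$

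Fix such a relation, and take rows from Lemma 8 with $\Gamma=64n\ell$. A *cell* consists of $L=\lceil n/\kappa\rceil$ rows, and a *block* consists of $\ell$ cells. The *value* of a cell is the parity of its number of 1-rows. Let $r$ be the string of cell values of a block.

Given a statement and a witness, the honest prover writes a *report* on a block as follows.

1. It *discards* every double row by showing an opening to each bit. The other rows are *retained*.
2. If the block has a blank row, it *skips* the block and writes nothing more.
3. Otherwise it computes $(I,e)$ from $r$ as in Lemma 9. It writes $(I,e)$ and an opening of every retained row in the cells of $I$.

It always uses the lexicographically first opening. Call a block *good* if it has no blank row and its $r$ is sound.

**Lemma 10.** *A uniform block is good with probability at least $15/16$. For two witnesses of the same statement, the two distributions of a uniform block together with its report are indistinguishable.*

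**Proof:** A block has a blank row with probability at most $\ell L\kappa/\Gamma\le1/32$. In that case the report does not depend on the witness. So condition on there being no blank row. The rows remain independent, and the distribution of each still dominates $\kappa H_0+\kappa H_1$. We may therefore regard each row as *marked* with probability $2\kappa$, a marked row being drawn from $H_b$ for a fair bit $b$.

A cell has a marked row except with probability $(1-2\kappa)^L\le e^{-2n}$. Fix the position of its first marked row and the contents of all its other rows. Its value is then the fair bit $b$ plus a constant. Hence $r$ is within $\ell e^{-2n}$ of uniform, and Lemma 9b) gives the first claim.

The *public part* of a cell consists of its rows and what step 1 shows about them. A marked row is never discarded, and $H_0\approx H_1$. So the public part given value 0 is indistinguishable from the public part given value 1.

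Now sample $r$ first, then $(I,e)$, and then each cell given its value. Only the public parts of the cells outside $I$ are seen. Replace these, one at a time, by public parts given value 0. The resulting distribution is determined by that of $(I,r_I,e)$, and Lemma 9c) finishes the proof. $\square$

### 4.3 Proofs

A dishonest prover could retain a double row and open it either way. The verifier cannot recognize such a row, but it can count the retained rows over many blocks. This use of a known frequency goes back to Feigenbaum and Fortnow [FF93]. To keep the prover from choosing atypical blocks, we derive all blocks from a short seed, using fixed shifts [DN07] and a design [NW94], as in [BDK20].

Let $B$ be the length of a block in bits, and let $q$ be a prime between $B$ and $2B$. A *seed* $\zeta$ has $q^2$ bits, indexed by $\mathbb F_q^2$. There are $J=q^5$ polynomials of degree at most 4 over $\mathbb F_q$. Let $S_j$ be the graph of the $j$-th one on the first $B$ field elements. Two different sets $S_j$ share at most 4 points. Given shifts $\sigma_1,\dots,\sigma_J\in\{0,1\}^B$, the seed defines the blocks
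$$U_j=\zeta|_{S_j}\oplus\sigma_j .$$

Let $\nu(U)\le B$ count the rows of a block $U$ that are not double, and let $\bar\nu$ be its mean for uniform $U$. We claim that there are shifts such that, for *every* seed,
$$\text{at most } J/8 \text{ blocks are not good,}\qquad\text{and}\qquad\Big|\sum_j\nu(U_j)-J\bar\nu\Big|\le J/8. \tag{4}$$
For a fixed seed and random shifts, the blocks are independent and uniform. By Lemma 10 and Hoeffding's inequality, (4) fails with probability at most
$$e^{-J/128}+2e^{-J/(32B^2)}<2^{-q^2}.$$
A union bound over seeds proves the claim. We wire such shifts into the prover and the verifier.

A *proof* is a seed and a report on each of its blocks, written in a format of fixed length. The honest prover uses a uniform seed and independent coins for the reports. The verifier checks that

- every discarded row has correct openings to both bits;
- at most $J\bar\nu+J/8$ rows are retained in all, and at most $J/8$ blocks are skipped;
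- in each block that is not skipped, every retained row in the cells of $I$ is correctly opened, and the verifier of Lemma 9 accepts the resulting parities.

A *pad* is a uniform seed together with the first opening of every row to every bit, wherever one exists. Its distribution does not depend on the statement. Given a pad and a witness, the honest prover is a randomized circuit of polynomial size.

**Lemma 11.** *Honest proofs are always accepted. No proof of a false statement is accepted. Honest proofs made with two witnesses of the same statement are indistinguishable.*

**Proof:** The first claim follows from (4) and Lemma 9a).

Consider any accepted proof. Only double rows can be discarded, so block $j$ retains at least $\nu(U_j)$ rows. By (4), the total excess is at most $J/4$. Thus at most $J/4$ blocks retain a double row. At most $J/8$ blocks are skipped, and at most $J/8$ are not good. So some block is good, is not skipped, and retains no double row. Each of its retained rows opens to only one bit, so the parities shown are the true cell values. Its $r$ is sound, and hence the statement is true.

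For the last claim, change the witness in one block at a time. When changing block $j$, fix the seed outside $S_j$ and the coins of all other reports. Then $U_j$ is uniform and determines the seed. Every other report depends on at most 4 bits of $U_j$, and so can be read from a table with 16 entries. A circuit of polynomial size therefore assembles the whole proof from $U_j$ and its report. Lemma 10 applies. $\square$

It remains to hide a key, which will be the description of $F$. We use the trapdoor technique of [FLS99].

**Theorem 12.** *Suppose A holds on $\Lambda$, and let $\Phi_n(K,y)$ be circuits of polynomial size. For large $n\in\Lambda$ there are a verifier $V(p,y,\pi)$, a randomized prover $P(p,\xi,\mathrm{pad},y)$, both circuits of polynomial size, and a distribution of pads. There are also distributions $\mathcal S_K$, one for each key $K$, and $\mathcal S_*$, of pairs $(p,\xi)$. They satisfy:*

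- a) *If $(p,\xi)$ comes from $\mathcal S_K$, then $V$ accepts the prover's output whenever $\Phi(K,y)=1$, and accepts no $\pi$ when $\Phi(K,y)=0$.*
- b) *If $(p,\xi)$ comes from $\mathcal S_*$, then $V$ accepts the prover's output for every $y$.*
- c) *Let $m$ be small, and let $\Phi(K,y_i)=1$ for $i\le m$. Let $\pi_i$ be the prover's output on $y_i$ with a fresh pad. Then the distributions of $(p,\pi_1,\dots,\pi_m)$ under $\mathcal S_K$ and under $\mathcal S_*$ are indistinguishable.*

*The pads and the pairs $(p,\xi)$ need not be efficiently samplable.*

**Proof:** Take the puzzle and the distributions $Y\approx N$ of Lemma 7. The public string $p$ consists of a puzzle string $u$ and, for each position $i$ of the key, two puzzle strings $u_i^0,u_i^1$. We apply Lemma 11 to the following statement about $(p,y)$:

> Either $u$ is solvable, or there is a $K'$ with $\Phi(K',y)=1$ such that every $u_i^{K'_i}$ is solvable.

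Under $\mathcal S_K$, draw each $u_i^{K_i}$ from $Y$, and draw $u$ and the other strings from $N$. The secret $\xi$ consists of $K$ and solutions of the $u_i^{K_i}$. Under $\mathcal S_*$, draw $u$ from $Y$ and all other strings from $N$, and let $\xi$ be a solution of $u$. The prover uses $\xi$ as its witness.

In the first case the statement is equivalent to $\Phi(K,y)=1$. In the second it is always true. This proves a) and b).

For c), start from $\mathcal S_K$ and make three changes. First, draw $u$ from $Y$. The other strings, the witness and the pads are independent of $u$, and with them a small circuit computes the proofs from $u$. So this change is undetectable.

Second, use a solution of $u$ as the witness, one proof at a time. With $p$, both witnesses and the other proofs fixed, each step is undetectable by Lemma 11.

Third, draw the strings $u_i^{K_i}$ from $N$, one at a time. Their solutions are no longer used, so the argument for the first change applies. We have arrived at $\mathcal S_*$. $\square$

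## 5 Hardness Results for Coverings of the Whole Cube

We apply Theorem 12 with the description of a union $F$ as the key, with $y=(x,x')$, and with $\Phi(F,y)=1$ exactly when $F(x)\ne F(x')$. Fix $(p,\xi)$ in the support of $\mathcal S_F$, and write $V$ with NAND gates.

An instance $z$ consists of a *body* and an $n$-bit *tag*. The body has variables for a public string, for $x$, $x'$ and $\pi$, and for each gate's output and one slack bit per gate. It is *valid* if it satisfies the following linear equations:

- each bit of its public string equals the corresponding bit of $p$;
- $a+b+2c-s-2=0$ for each gate with inputs $a,b$, output $c$ and slack bit $s$;
- the output of $V$ equals 1.

A gate's equation has a solution $s\in\{0,1\}$ exactly when $c=\neg(a\wedge b)$. So each accepted $(p,y,\pi)$ extends to a unique valid body, which is easy to compute. By Theorem 12a), every valid body has $F(x)\ne F(x')$. Write the equations as $g_0=0,\ g_1=0,\dots$, where each $g_j$ involves at most four variables and takes integer values of absolute value at most 3.

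Let $\tau$ be a function from bodies to tags. Let $Z$ be the set of instances that have a valid body and the tag that $\tau$ assigns to it. Every expert is a copy of one of two functions, $E^1=\mathbf 1_Z$ and $E^0=0$. The target is
$$f(z)=\mathbf 1_Z(z)\wedge F(x).$$
Outside $Z$ every expert is right. The tags serve only to defeat membership queries, as signatures do in [AK95]. Without them, $E^1$ is a circuit of polynomial size.

**Conjunctive regions.** For each term $c_i$ of $F$, give the region $c_i(x)$ to a copy of $E^1$ and the region $c_i(x')$ to a copy of $E^0$. For each equation and each assignment to its variables that violates it, give the conjunction describing that assignment to another copy of $E^0$.

An instance with an invalid body lies in a region of the last kind. An instance with a valid body satisfies $F(x)$ or $F(x')$, and so lies in a region of the first two kinds. Thus the cube is covered.

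On $Z$, no region of the last kind applies. There $c_i(x)$ implies $f=1$, while $c_i(x')$ implies $F(x)=0$ and hence $f=0$. So $\eta=0$.

**Halfspace regions.** Write $c_i$ as $\lambda_i(x)\ge0$, and let $W$ exceed every value of every $|\lambda_i|$ on the cube. Put $g=\sum_j4^jg_j$. Looking at the first nonzero $g_j$ modulo 4 shows that $g=0$ exactly on valid bodies. For $i\le t$, give the regions
$$\lambda_i(x)+Wg(z)\ge0\qquad\text{and}\qquad\lambda_i(x')-Wg(z)\ge0 \tag{5}$$
to a copy of $E^1$ and a copy of $E^0$, respectively.

If $g>0$, then $z$ lies in all regions on the left and in none on the right. If $g<0$, the reverse holds. If $g=0$, the two sides have unions $F(x)$ and $F(x')$, exactly one of which holds. So these $2t$ halfspaces cover the cube, and again $\eta=0$.

In both cases the dimension and the number of experts are polynomial in $n$. They, and the experts' predictions on $Z$, do not depend on $F$, $p$ or $\tau$.

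**Lemma 13.** *Suppose A holds on $\Lambda$. Suppose the competency class of conjunctions, or of halfspaces with $2t$ experts, is predictable with membership queries. Then the corresponding unions have small predictors with error $1/n$ for all large $n\in\Lambda$.*

**Proof:** By Lemma 4, it is enough to build a comparator with error $\gamma=1/(18n^2)$. Let $\mathcal A$ be the competency predictor with error $\gamma/2$, and let $m$ be its number of examples.

Fix $F$ and a pair distribution. Draw $(p,\xi)$ from $\mathcal S_F$ and choose $\tau$ uniformly. Generate an instance by drawing a pair, running the prover with a fresh pad, and attaching to the resulting body its tag. This instance lies in $Z$, and its label is the label of the pair. For each fixed $(p,\xi,\tau)$ we have a legitimate competency problem. So $\mathcal A$ errs with probability at most $\gamma/2$.

We modify this experiment in two steps. First, answer a membership query on a training instance with the values already known, and answer every other query with zeros. An answer is wrong only if the query guesses the tag of a body that is not in the training set. In the modified experiment each query does so with probability at most $2^{-n}$. So the error changes negligibly. The function $\tau$ is now needed only on $m+1$ bodies, and can be sampled as we go.

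Second, draw $(p,\xi)$ from $\mathcal S_*$, and build the bodies with this $p$. Once the $m+1$ pairs and their labels are fixed, a small randomized circuit can decide from $p$ and the proofs whether $\mathcal A$ errs. By Theorem 12c), the error again changes negligibly. It is at most $3\gamma/4$ for large $n\in\Lambda$.

The experiment no longer uses $F$, and by Theorem 12b) it can be run on arbitrary pairs. It is a small comparator, except that it needs an *advice string* consisting of $(p,\xi)$ and $m+1$ pads. The advice comes from a fixed distribution that may be hard to sample.

Let $b$ be the length of the comparator's input. Draw $O(b/\gamma^2)$ independent advice strings. By Hoeffding's inequality and a union bound over the $2^b$ inputs, some such list has the following property: on every input, using a random string from the list changes the probability of output 1 by at most $\gamma/4$. Wiring in this list gives a small comparator with error $\gamma$. $\square$

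Unions and intersections of halfspaces are complements of each other. An odd number of experts can be reached by duplicating one. So Lemma 13 and Theorem 2 give parts a) and b) below.

For part c), take $t=2$ in (5). The union of the two regions on the left is the complement of the union of the two on the right. It is therefore both a union and an intersection of two halfspaces. It agrees with $f$ on $Z$, so the proof of Lemma 13, without queries, applies to a predictor for such functions. The converse is immediate.

**Theorem 14.** *Under Assumption A, the following hold for non-uniform predictors and coverings of the whole cube.*

- a) *The competency class of conjunctions is predictable if and only if DNF is predictable.*
- b) *For each fixed $k\ge2$, the competency class of halfspaces with $k$ experts is predictable if and only if intersections of $\lfloor k/2\rfloor$ halfspaces are predictable.*
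- c) *The functions on the cube that are both a union of two halfspaces and an intersection of two halfspaces are predictable if and only if all intersections of two halfspaces are.*

*Parts a) and b) remain true if the predictor for the competency class may ask membership queries.* $\square$

## 6 Hardness Without the Assumption

If Assumption A fails, then learning is easy on average for a different reason. This connection is known [IL90, BFKL93]. We need it one input length at a time, so we include the hashing argument of [IL90, BCGL92].

**Lemma 15.** *Let $G_n$ be circuits of polynomial size. Suppose that every family of small circuits, for all large $n\in\Lambda$, fails with probability above $1/(4n)$ to find a preimage of $G_n(\omega)$, where $\omega$ is uniform. Then A holds on $\Lambda$.*

**Proof:** Let $\omega$ have $a$ bits. A puzzle string encodes $i\in\{0,\dots,a\}$, $j\in\{1,\dots,a\}$, a vector $v\in\{0,1\}^{a+2}$, and two affine maps $h_1,h_2$ over $\mathbb F_2$ with $a+2$ output bits. Each pair $(i,j)$ has probability at least $1/(8a^2)$, and invalid encodings are unsolvable. Let $h^{(i)}(\omega)$ consist of the first $a-i$ bits of $h_1(G_n(\omega))$ followed by the first $i+2$ bits of $h_2(\omega)$. A solution is an $\omega$ with $h^{(i)}(\omega)=v$ and $\omega_j=1$.

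Suppose a small circuit $C$ errs on at most a fraction $\delta=1/(1024a^2n)$ of these strings. We use it to invert $G_n$.

Let $y$ have $D\ge1$ preimages, and put $i=\lceil\log_2D\rceil$. Under $h^{(i)}$, a given preimage collides with another preimage with probability at most $1/4$. It collides with some non-preimage with probability at most $1/4$. Let $\Omega_y$ be the set of triples $(h_1,h_2,v)$ for which $h^{(i)}(\omega)=v$ has a unique solution, and this solution is a preimage of $y$. Then $\Omega_y$ has measure at least $\frac12D2^{-a-2}=\Pr[y]/8$. These sets are disjoint for different $y$ with the same $i$.

Call $y$ *bad* if, on at least half of $\Omega_y$, the circuit $C$ errs for this $i$ and some $j$. The bad $y$ have total probability at most $16\cdot8a^2\delta=1/(8n)$.

Given $y$, choose $h_1$, $h_2$ and the last $i+2$ bits of $v$ at random, and copy the first $a-i$ bits of $v$ from $h_1(y)$. Every triple in $\Omega_y$ now has $2^{a-i}$ times its uniform probability. So if $y$ is not bad, the answers of $C$ for $j=1,\dots,a$ spell a preimage with probability at least $2^{a-i}\Pr[y]/16\ge1/32$.

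Trying each $i$ a total of $32n$ times, we fail with probability at most $1/(8n)+e^{-n}\le1/(4n)$. For large $n\in\Lambda$ this contradicts the hypothesis. $\square$

A *samplable ensemble* is a family of polynomial-size circuits that map a random string to a union $F$ on $\{0,1\}^n$, together with a polynomial-size circuit for sampling instances. The instance distribution may depend on $F$.

**Theorem 16.** *Suppose the competency class of conjunctions over the whole cube is predictable, possibly with membership queries. Then every samplable ensemble of $n$-term DNF formulas has small non-uniform predictors whose error, averaged over the ensemble, is at most $1/n$. For fixed $t$, the same holds for halfspaces with $2t$ experts and unions of $t$ halfspaces. No complexity assumption is needed.*

**Proof:** Let $S(n)$ be the least size of such a predictor. If $S$ is not small, then there is an infinite set $\Lambda$ on which it eventually exceeds every small function.

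Let unions have descriptions of $s=\mathrm{poly}(n)$ bits. Let $G_n$ use its input to draw a target and a distribution from the ensemble, and to output $4n(s+n)$ labeled examples. Any preimage of this sample yields a union consistent with it. Except with probability $2^se^{-(s+n)}\le e^{-n}$, every consistent union has error at most $1/(4n)$.

A small inverter that fails with probability at most $1/(4n)$ would thus give a small predictor with average error at most $1/n$. There is none for large $n\in\Lambda$. By Lemma 15, A holds on $\Lambda$. Lemma 13 now gives small predictors for all targets and distributions at all large $n\in\Lambda$. This contradicts the choice of $\Lambda$. $\square$

## 7 Open Problems

**Problem 17.** Under Assumption A and with non-uniform reductions, the on-line competency class of conjunctions lies between PAC learning of DNF and on-line learning of DNF. Is it equivalent to either?

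**Problem 18.** Can the reduction of Section 5 be made uniform under Assumption A? Can the assumption be removed for worst-case targets and distributions?

**Problem 19.** The halfspaces in (5) have exponentially large weights. Are four experts efficiently learnable when their regions cover the cube and have polynomially bounded weights?
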